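# Demonstrating Software Reliability using Arbitrarily Correlated Tests: the I.I.D. Assumption is Worth only a Constant Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Plans for demonstrating software reliability usually assume independent and identically distributed (i.i.d.) executions. We show that, for claims of future failure-free operation, this assumption can be dropped altogether at the cost of a universal constant. No Markov, mixing or stationarity condition replaces it. Instead, the software is released at a suitably randomised time, never later than the original plan would release it. We prove that: **1)** for any prior confidence bounds on the failure probability, the conservative posterior probability of a failure after release is at most 30 times its i.i.d. value. For possibly fault-free software, the factor is at most 4 for one execution and 5.1 for a mission of any length. No factor below 10/3 is possible; **2)** for possibly fault-free software, one recursion gives the exactly optimal release rule, with closed forms for standard plans; **3)** for stationary executions and fixed-length tests, the conservative posterior has a closed form that needs no randomisation; **4)** without randomisation, a stationary process can defeat a sequential plan with certainty.

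**Abbreviations.** AV: autonomous vehicle. CBI: conservative Bayesian inference. *pfe*: probability of failure per execution. PK: prior knowledge.

## 1 Introduction

An assessor who accepts safety-critical software after operational testing predicts that it will not fail during some coming period of use. The usual support for this prediction treats executions as i.i.d. Yet failures cluster, environments drift, and software is modified during testing.

Salako and Zhao (2024) ask how far assessments are undermined by assuming independence. Using CBI with a two-state Markov chain, they find that the damage can be severe: failure-free testing can drive confidence in a *pfe* bound to zero. They leave open longer dependence, dependence that varies over time, and claims about future failure-free operation.

One could proceed to ever larger models, but each could be doubted in turn. We therefore allow *every* law for the outcomes. At first sight nothing can then be learned, because the software might first fail just after testing ends. However, the assessor chooses when testing ends. We show that randomising this choice recovers the i.i.d. claim up to a constant factor.

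**Summary of the paper's contributions**

1. A theorem that transfers conservative i.i.d. claims to arbitrary failure processes, uniformly over test plans, prior knowledge and mission lengths (Theorem 1).
2. Exactly optimal release rules, both for mission survival and for confidence in a bound on the current *pfe* (Theorem 2, Corollary 1).
3. The exact CBI solution over all stationary processes for fixed-length tests, with a sharp comparison to the i.i.d. solution (Theorem 3).

Section 2 reviews related work and Section 3 gives the model. Section 4 states the results and Section 5 examines their sensitivity. Sections 6 and 7 discuss and conclude. Proofs are in the appendices.

## 2 Related Work

### 2.1 Conservative Bayesian Assessments

CBI takes the worst posterior over all priors consistent with an assessor's stated beliefs (Bishop et al., 2011). Strigini and Povyakalo (2013) apply it to the survival of possibly fault-free software. Littlewood and Wright (1997) give stopping rules that extend testing after each failure. These works assume i.i.d. executions.

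Salako and Zhao (2023, 2024) allow stationary first-order Markov dependence. Muhammad and Salako (2026) let the transition probabilities vary with time, and assess at a fixed time. They show that strong beliefs about unconditional reliability then permit a posterior failure probability of 1. Theorem 1(a) obtains useful claims from beliefs of that unconditional kind, held about every execution.

### 2.2 Randomisation against Arbitrary Sequences

Stopping at random just before a success is an old idea. It underlies the Big Match strategy of Blackwell and Ferguson (1968), which is the case $g=2$ of Corollary 1(iv). Drucker (2013) does this for sequences with a low density of ones, and Qiao and Valiant (2023) study a finite version. Dziembowski et al. (2016) use a random number of tests against hardware Trojans. These works treat particular strategies. Ours treats every monotone plan and compares the result with that plan's i.i.d. posterior.

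Lieberman (1953) and Derman et al. (1959) bound the outgoing quality of continuous sampling plans without statistical control. Zhu and Hayashi (2019) obtain a constant-factor overhead for adversarial verification of quantum states. In both settings, items later than an untested item can still be tested. Here, all testing precedes use.

## 3 Preliminaries: a CBI Model of Arbitrary Executions

### 3.1 Priors

Let $T_1,T_2,\ldots\in\{0,1\}$ be the outcomes that would be seen if the software kept running, with 1 denoting failure. Write $W_t=(T_1,\ldots,T_t)$ for the *record* and $S_t$ for its number of failures.

A *prior* is any joint law of these outcomes and a variable $X\in[0,1]$. It comes with a filtration $(\mathcal F_t)$ such that $X$ is $\mathcal F_0$-measurable and $W_t$ is $\mathcal F_t$-measurable. The filtration may include hidden states. The *current pfe* is $X_t=P(T_{t+1}=1\mid\mathcal F_t)$.

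Fix a distribution function $H$ on $[0,1]$.

**Prior Knowledge 1 (confidence in *pfe* bounds).** *$P(T_t=1\mid X)\le X$ for all $t$, and $P(X\le x)\ge H(x)$ for all $x$.*

Confidence $\theta$ in an engineering goal $\epsilon$ corresponds to an $H$ with mass $\theta$ at $\epsilon$ and mass $1-\theta$ at 1. PK1 then admits every prior of Salako and Zhao (2024). Sometimes an assessor can justify more.

**Prior Knowledge 2 (the bound holds in every state).** *$X_t\le X$ for all $t$.*

We call $\epsilon=0$, $0<\theta<1$ the *fault-free PK*. In that case PK2 does not further restrict the outcomes. With probability $\theta$ there are no failures, and otherwise anything may happen.

A prior is *i.i.d.* if, given $X$, the outcomes are independent with failure probability $X$.

### 3.2 Test Plans and Lotteries

A *plan* is a stopping time $\sigma\in\{0,1,\ldots,\infty\}$ of the record, at which the software passes. We require two things:

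- turning failures into successes never increases $\sigma$;
- $\sigma$ has a finite value $n_0$ on the failure-free sequence.

A *count plan* has the form $\sigma=\min\{t:t\ge n_{S_t}\}$, where $n_0\le n_1\le\cdots\le\infty$. Count plans include fixed-length tests that tolerate $s$ failures, and the Littlewood–Wright rules. They are the natural output of an i.i.d. analysis, whose likelihood depends only on $(t,S_t)$.

A *lottery* is a function $h$ from records to $[0,1]$. Software still under test at time $t$ is released with probability $h(W_t)$, using coins independent of everything else. We identify the lottery with its release time $\tau$.

Let $M_t$ be the event of a failure during the *mission* consisting of executions $t+1,\ldots,t+m$. The conservative i.i.d. claim for a plan is

$$r_0=\sup_{\text{i.i.d. priors satisfying PK1}}P(M_\sigma\mid\sigma<\infty).$$

Such suprema omit priors under which the conditioning event has probability zero. The *risk* of $\tau$ is $P(\tau<\infty,\,M_\tau)$.

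## 4 Conservative Bounds on the Probability of Failure after Release

### 4.1 Practical Context

One modelling assumption remains: releasing the software does not itself alter the outcomes. Testing must be representative of operation, as when software runs in shadow mode on live inputs. The process may otherwise have unlimited memory, may drift, and may include harmful fixes made after failures. It may even be chosen with knowledge of $h$.

### 4.2 Assessment without the i.i.d. Assumption

Our main result is proved in Appendix B.

**Theorem 1.** *Let $\sigma$ be a count plan and $m\ge1$, or let $\sigma$ be any plan and $m=1$. For every $H$:*

*(a) there is a lottery $\tau\le\sigma$ such that*
$$\sup_{\text{all priors satisfying PK1}}P(M_\tau\mid\tau<\infty)\le30\,r_0;$$

*(b) there is a lottery $\tau\le\sigma$ such that*
$$\sup_{\text{all priors satisfying PK1, PK2}}P(M_\tau\mid\tau<\infty)\le K_m\,r_0,\qquad K_m=\frac{2}{1-\left(1-\frac1{2m}\right)^m}.$$
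*Here $K_1=4$, and $K_m<5.1$ for all $m$.*

*Even for count plans and the fault-free PK, no constant below $10/3$ is valid for any $m$, and no constant below 4 is valid for all $m$.*

The lotteries are explicit. In (b), testing can be abandoned as soon as the plan can no longer pass. In (a), it may have to continue after that point, but never beyond $n_0$ executions.

**Insight 1 (testing need not be futile).** A plan that supports a small mission-failure probability under the i.i.d. assumption already contains enough tests to support a claim of the same order without it.

### 4.3 Optimal Lotteries

Fix $0\le r\le b\le1$ with $b>0$, and put $G(u,v)=u/(1+u-v)$. If record $w$ has passed, set $\beta^L(w)=b$ for all $L$. Otherwise set

$$\beta^0(w)=r,\qquad \beta^{L+1}(w)=G\big(\beta^L(w0),\beta^L(w1)\big).\tag{1}$$

These numbers increase with $L$ to a limit $\beta(w)$. Write $\beta_{b,r}$ for its value at the empty record. The next two results are proved in Appendix A.

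**Theorem 2.** *Let $\sigma$ be any plan and $m=1$.*

*(a) With the supremum over all priors,*
$$\min_{\tau\le\sigma}\ \sup\ \mathbb E\big[\min(X_\tau,b)-r;\ \tau<\infty\big]=\beta_{b,r}-r.$$
*The same holds with $b\mathbf 1_{X_\tau\ge b}$ in place of $\min(X_\tau,b)$. An optimal lottery has $h=1$ on passed records, and otherwise*
$$h(w)=\frac{\beta(w0)-\beta(w1)}{1+\beta(w0)-\beta(w1)}.\tag{2}$$
*In particular, the least worst-case risk is $\beta_{1,0}$.*

*(b) Under the fault-free PK, let $r^*(b)$ be the least $r\in[0,b]$ with $(1-\theta)\beta_{b,r}\le r$. Then*
$$\min_{\tau\le\sigma}\sup P(X_\tau\ge b\mid\tau<\infty)=\frac{r^*(b)}b,\qquad \min_{\tau\le\sigma}\sup P(M_\tau\mid\tau<\infty)=r^*(1).$$

*For a count plan and $m>1$, the optimal risk and the optimal posterior probability of $M_\tau$ are those of the count plan $(\lfloor n_s/m\rfloor)$ with $m=1$.*

**Corollary 1 (closed forms).**

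*(i) Suppose the plan requires $n$ failure-free executions, and assume the fault-free PK. The best conservative probability of mission survival is $\theta^{1/(\lfloor n/m\rfloor+1)}$. The best conservative confidence $c$ in $X_\tau<b$ solves*
$$c\,\big(1-b(1-c)\big)^n=\theta.$$

*(ii) Suppose the plan allows $s$ failures in $n$ executions, and $b<1$. Over all priors,*
$$\min_{\tau\le\sigma}\sup P(\tau<\infty,\ X_\tau\ge b)=\frac{P(\mathrm{Bin}(n,b)\le s)}{P(\mathrm{Bin}(n+1,b)\le s+1)}.$$

*(iii) Suppose $n_0<\cdots<n_{k-1}<n_k=\infty$. Among the integer tuples $1\le t_1<\cdots<t_k$ with $t_j\le n_{j-1}+1$ for all $j$, the proportion with $t_1=1$ is $\beta_{1,0}$.*

*(iv) If $n_s=a+gs$ for integers $a\ge1$, $g\ge2$, then $\beta_{1,0}=\dfrac{a+g}{(a+1)g}$.*

The numerator in (ii) is the classical binomial significance level. The denominator is the exact correction for giving up the i.i.d. assumption.

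**Example 1 (nuclear protection system).** An assessor is 70% confident that the software is fault-free, and plans $10^5$ failure-free tests. For a mission of 100 demands, $r_0\approx1.4\times10^{-4}$. The optimal lottery guarantees $3.6\times10^{-4}$ under every failure process. Alternatively, the optimal lottery for the bound $X_\tau<10^{-4}$ gives 96.8% confidence. This confidence tends to 1 as the planned number of tests grows.

**Example 2 (AV road testing).** Let one execution be one mission, and pass the software once $t\ge g(S_t+1)$. The largest i.i.d. risk is $1/g$, by equation (6) in Appendix B.

Now let failures occur every $g+1$ missions, starting at a uniform $u\in\{1,\ldots,g+1\}$. This process is stationary. The plan passes at time $g(s+1)$, where $s=g+1-u$. The next failure is at time $u+s(g+1)=g(s+1)+1$, so the risk is **1**. By Corollary 1(iv), a lottery reduces the risk to at most $2/(g+1)$ for every process.

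### 4.4 Assessment with Stationary Executions

For $w\in\{0,1\}^n$, let $s_j(w)$ count the failures among its last $j$ outcomes. Call a nonempty set $A$ of passing records *regular* if $w\in A$ and $s_j(w')\le s_j(w)$ for all $j$ imply $w'\in A$. Thus fewer or older failures never hurt. Define

$$\rho=\max_{w\in A}\ \min_{0\le j\le n}\frac{m\,(s_j(w)+1)}{j+m},\qquad \kappa=\int\min(1,mx/\rho)\,dH(x).$$

For a test allowing $s\le n$ failures, $\rho=\min\{1,m(s+1)/(n+m)\}$. The following is proved in Appendix C.

**Theorem 3.** *Let $A$ be regular. Over all priors satisfying PK1 under which the outcomes are stationary given $X$,*
$$\max P(M_n\mid W_n\in A)=\frac{\rho\kappa}{1-\kappa+\rho\kappa}.$$
*For $\kappa<1$ this is at most $4r_0/(1-\kappa)$. For each $m$, the constant 4 is best possible.*

**Insight 2 (when a lottery is needed).** Suppose executions are stationary, the test length is fixed, and the assessor is fairly confident of passing. Then the unmodified test is already robust. Example 2 shows that this fails for sequential tests.

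## 5 The Sensitivity of the Bounds to Prior Knowledge

Consider $n$ failure-free tests under the fault-free PK, and let $m/n\to0$. The table gives conservative mission-failure probabilities in units of $m/n$. The last two columns follow from Corollary 1(i) and Theorem 3.

| $\theta$ | i.i.d. | Any process, optimal lottery | Stationary process, no lottery |
|---|---|---|---|
| general | $\max_{y>0}\frac{(1-\theta)y}{1-\theta+\theta e^y}$ | $\ln(1/\theta)$ | $(1-\theta)/\theta$ |
| 0.99 | 0.00370 | 0.0101 | 0.0101 |
| 0.7 | 0.137 | 0.357 | 0.429 |
| 0.1 | 1.10 | 2.30 | 9 |
| 0.01 | 2.63 | 4.61 | 99 |

With strong prior confidence, both alternatives cost a factor of about $e$. With weak prior confidence, a lottery is worth much more than an assumption of stationarity.

## 6 Discussion

### 6.1 What does the Assessor Condition on?

Theorems 1 and 2 condition on the release decision. For any fixed admissible prior, they bound the average, over releases, of the posterior given the whole record. By Markov's inequality, that posterior exceeds $k$ times the bound on at most a fraction $1/k$ of releases.

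A useful guarantee for each individual record is impossible. Under the fault-free PK, suppose release follows $t$ successes. The prior under which faulty software first fails at $t+1$ gives a posterior failure probability of $1-\theta$. The same prior defeats any deterministic plan with $n_0=t$. A lottery works because no single prior can target all release times at once.

### 6.2 Limitations, Generalisations and Future Work

The constant 30 has not been optimised. For $m=1$, the best constant in Theorem 1(b) is determined only to lie in $[10/3,4]$.

The constant-factor comparison concerns survival claims. Confidence in a *pfe* bound costs more. With $s=0$, Corollary 1(ii) gives $1/(1+nb)$ in place of $(1-b)^n$. That bound also concerns the current *pfe*, and says nothing about the long-run failure frequency.

Finally, no lottery compensates for an unrepresentative test environment or a faulty test oracle.

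## 7 Concluding Remarks

For claims of future failure-free operation, independence and identical distribution together are worth only a constant factor. An assessor who doubts them can keep the test plan, randomise the release, and pay that factor.

## Appendix A. Optimal Lotteries

### A.1 Proof of Theorem 2

The proof has five stages.

*Stage 1: the recursion.* On $0\le v\le u\le1$, the function $G$ is continuous, is nondecreasing in each argument, and satisfies $v\le G(u,v)\le u$. Induction on $L$ therefore gives:

- $r\le\beta^L\le\beta^{L+1}\le b$;
- turning failures in $w$ into successes does not decrease $\beta^L(w)$.

So $\beta$ exists, $\beta(w0)\ge\beta(w1)$, and $\beta(w)=G(\beta(w0),\beta(w1))$ on unpassed records.

*Stage 2: the upper bound.* For unpassed $w$, lottery (2) satisfies
$$h(w)\,y+(1-h(w))\,\beta(wy)=\beta(w)\qquad(y=0,1).$$
Put $Q_t=\prod_{k<t}(1-h(W_k))$. It follows that
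$$\sum_{k<t}Q_k\,h(W_k)\min(X_k,b)+Q_t\,\beta(W_t)$$
is a supermartingale. At passed records this uses $h=1$ and $\beta=b$. Since $\beta\ge r$,
$$\mathbb E[\min(X_\tau,b)-r;\ \tau<t]\le\beta_{b,r}-r\qquad\text{for all }t\le\infty.\tag{3}$$
The bound also holds for the smaller loss $b\mathbf 1_{X_\tau\ge b}$.

*Stage 3: the lower bound.* Fix $L$. Put $\gamma_t=\beta^{L-t}(W_t)$ for $t\le L$, and $\gamma_t=\gamma_L$ afterwards. Construct a process in which, at time $t$, a fresh hidden coin sets $X_t=b$ with probability $\gamma_t/b$, and $X_t=0$ otherwise. Then $P(T_{t+1}=1\mid W_t)=\gamma_t$.

If $\gamma=G(u,v)$, then $(1-\gamma)u+\gamma v=\gamma$. So $(\gamma_t)$ is a martingale.

A lottery $\tau\le\sigma$ sees only the record, and $\gamma_L=r$ when $\tau=\infty$. Hence
$$\mathbb E[b\mathbf 1_{X_\tau\ge b}-r;\ \tau<\infty]=\mathbb E[\gamma_{\tau\wedge L}]-r=\beta^L(\emptyset)-r.$$
Letting $L\to\infty$ proves (a).

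*Stage 4: posteriors.* Let $\ell$ be either loss when $\tau<\infty$, and let $\ell=r$ otherwise. The posterior expected loss is at most $r$ exactly when $\mathbb E\ell\le r$.

Fault-free software is always released and has $\ell=0$. So the supremum of $\mathbb E\ell$ under the fault-free PK is $1-\theta$ times its unrestricted supremum. By (a), the minimum of this over lotteries is $(1-\theta)\beta_{b,r}$.

The least admissible $r$ exists because $\beta_{b,r}$ is lower semicontinuous in $r$ and $r=b$ is admissible. This proves (b).

*Stage 5: missions.* Split the executions into blocks of $m$, and say that a block fails if it contains a failure. Let $\bar\sigma$ be the count plan on block outcomes with thresholds $N_s=\lfloor n_s/m\rfloor$. There are no more failed blocks than failures, so $m\bar\sigma\le\sigma$. A lottery for $\bar\sigma$ is therefore a lottery for $\sigma$, and its mission is the next block.

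Conversely, restrict attention to processes that fail only at multiples of $m$. Then $\sigma\le m\bar\sigma+m-1$. Any lottery $\tau\le\sigma$ gives a block lottery $\lfloor\tau/m\rfloor\le\bar\sigma$ with the same mission outcome. ∎

### A.2 Proof of Corollary 1

We use $1/G(u,v)=1+(1-v)/u$. Also, $\beta=r$ on records that can no longer pass.

(i) With $k$ successes still required, $\psi_k=1/\beta$ satisfies $\psi_0=1/b$ and $\psi_k=1+(1-r)\psi_{k-1}$. Thus $r\psi_n=1-(1-r/b)(1-r)^n$. The condition in Theorem 2(b) becomes $(1-r/b)(1-r)^n\le\theta$. Put $c=1-r/b$. For survival, take $b=1$ and replace $n$ by $\lfloor n/m\rfloor$.

(ii) Take $r=0$ and write $B(i,l)=P(\mathrm{Bin}(l,b)\le i)$. With $l$ executions left and $i\ge-1$ further failures allowed, we claim that
$$\beta=b\,B(i,l)/B(i+1,l+1).$$
This is correct if $l=0$ or $i=-1$. Otherwise, induction gives $u=bB(i,l-1)/B(i+1,l)$ and $1-v=(1-b)B(i,l-1)/B(i,l)$. Therefore
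$$1+\frac{1-v}{u}=1+\frac{(1-b)B(i+1,l)}{b\,B(i,l)}=\frac{B(i+1,l+1)}{b\,B(i,l)}.$$

(iii) Take $b=1$, $r=0$. Let $C(t,s)$ count the tuples $t<t_{s+1}<\cdots<t_k$ that obey the bounds, with $C(t,k)=1$ and $C(t,k+1)=0$. For $s\le k$ and $t\le n_s$,
$$C(t,s)=C(t+1,s)+C(t+1,s+1)>0.$$
We claim that $\beta=C(t+1,s+1)/C(t,s)$ at time $t\le n_s$ with $s$ failures, if no earlier record has passed. The ratio is 1 when $t=n_s$ and 0 when $s=k$, as required. In the remaining states, backward induction gives
$$u=\frac{C(t+2,s+1)}{C(t+1,s)},\qquad 1-v=\frac{C(t+2,s+1)}{C(t+1,s+1)}.$$
Both are positive because $t+2\le n_{s+1}$. Hence $1+(1-v)/u=C(t,s)/C(t+1,s+1)$.

(iv) The number of tuples $1\le t_1<\cdots<t_k$ with $t_j\le y+g(j-1)$ is the Raney number $D(y,k)=\frac{y}{y+gk}\binom{y+gk}{k}$. Indeed, both quantities satisfy $D(y,k)=D(y-1,k)+D(y+g-1,k-1)$, with the same boundary values.

By (iii), the plan truncated by setting $n_k=\infty$ has value
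$$\frac{D(a+g,k-1)}{D(a+1,k)}=\frac{k(a+g)}{(a+1)(a+gk)}.$$
Truncation cannot increase $\beta^L$, and it leaves $\beta^L(\emptyset)$ unchanged when $k>L$. Let $k\to\infty$. ∎

## Appendix B. Comparison with i.i.d. Assessments

We measure a failure probability $x$ by $z=mx\in[0,m]$. For i.i.d. executions, let $V(z)$ be the probability of passing, and let $f(z)=1-(1-z/m)^m$ be the probability of mission failure.

The function $f$ is increasing and concave, with $z-z^2/2\le f(z)\le z$. The function $V$ is nonincreasing, by coupling. It is also a supremum of polynomials, so it is right-continuous.

### B.1 Turning a Plan into a Lottery

**Lemma 1.** *In the setting of Theorem 1, let $0<z\le1$ and $V(z)<1$. There is a lottery $\tau_z\le\sigma$, releasing only at block boundaries, such that for every fixed outcome sequence and every $t\le\infty$,*
$$\mathbb E[\mathbf 1_{M_{\tau_z}}-z;\ \tau_z<t]\le\frac{z\,V(z)}{1-V(z)}.$$

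*Proof.* Use lottery (2) for the block plan, with $b=1$ and $r=z$. When $m=1$, the block plan is $\sigma$ itself. By (3), applied to a deterministic process, it suffices to show that $\beta_{1,z}\,(1-V(z))\le z$.

On block records with no passed proper prefix, we construct numbers $U^L(w)\in[0,1]$ with three properties.

- **(U1)** $U^L(\emptyset)\ge1-V(z)$.
- **(U2)** $U^L(w)\le z$ if $w$ has passed.
- **(U3)** Let $w$ be unpassed, $L\ge1$ and $U_i=U^{L-1}(wi)$. Then $U_0\le U_1$ and $U^L(w)\le U_0+z(1-U_0/U_1)$. The ratio is read as 0 if $U_0=0$.

*Construction for $m=1$.* Let $U^L(w)$ be the probability that $w$, extended by $L$ i.i.d. outcomes, has not passed. The properties follow from monotonicity of the plan and $U^L(w)=U_0+z(U_1-U_0)$.

*Construction for count plans.* Let $Y_0,Y_1,\ldots$ be independent $\mathrm{Bin}(m,z/m)$ variables, and put $N_j=-1$ for $j<0$. For a record of $k$ blocks of which $s$ failed, set
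$$U^L(k,s)=P\big(N_{s+Y_0+\cdots+Y_i}>k+i\ \text{ for }0\le i\le L\big).$$
If $\sigma=\infty$, then $N_{S_{m(i+1)}}>i$ for every $i$. This gives (U1). A passed record has $N_s\le k$, so the event requires $Y_0\ge1$. This gives (U2).

With $U^{-1}=1$, we have
$$U^L(k,s)=\mathbb E\big[\mathbf 1\{N_{s+Y_0}>k\}\,U^{L-1}(k+1,s+Y_0)\big].$$
Log-concave sequences without internal zeros are closed under products and convolution (Keilson and Gerber, 1971). So, by induction, $U^L(k,\cdot)$ is nondecreasing and log-concave.

For an unpassed record the indicator equals 1. Put $U_j=U^{L-1}(k+1,s+j)$. If $U_0=0$, then $U^L(k,s)\le P(Y_0\ge1)\le z$. Otherwise, log-concavity gives
$$U_j-U_0\le1-U_0/U_j\le1-(U_0/U_1)^j\le j\,(1-U_0/U_1).$$
Averaging over $j=Y_0$ proves (U3).

*Conclusion.* We show by induction that $\beta^L U^L\le z$. This is clear for passed records, for $L=0$, and when $U_0=0$. Otherwise let $u=\beta^{L-1}(w0)$ and $v=\beta^{L-1}(w1)$. Then
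$$\frac z{\beta^L(w)}=z+\frac zu(1-v)\ge z+U_0(1-v)\ge z+U_0\Big(1-\frac z{U_1}\Big)\ge U^L(w).$$
Apply (U1) and let $L\to\infty$. ∎

### B.2 Proof of Theorem 1

The proof has four stages. If $r_0=0$, then $H$ is concentrated at 0 and the upper bounds are trivial. So assume $r_0>0$.

*Stage 1: removing the prior.* We use the standard linearisation of a posterior bound (Lavine, 1991). Define the nondecreasing function
$$\Gamma(z)=\sup_{0\le y\le z}\,(f(y)-r_0)\,V(y).$$
By right-continuity, the supremum can be restricted to rational $y$ and $y=z$. So it has measurable near-maximisers $y(z)\le z$.

If $X'$ has law $H$, the i.i.d. prior with *pfe* $y(mX')/m$ satisfies PK1. The definition of $r_0$ then gives $\mathbb E\,\Gamma(mX')\le0$. Since $\Gamma$ is nondecreasing, $\mathbb E\,\Gamma(mX)\le0$ under every prior satisfying PK1.

Let $r$ be the bound to be proved, which we may assume is below 1. Put
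$$\Phi(z)=\mathbb E\big[(\mathbf 1_{M_\tau}-r)\mathbf 1_{\tau<\infty}\ \big|\ mX=z\big].$$
It suffices to find a lottery and a constant $c>0$ such that, under every admissible prior,
$$\Phi\le c\,\Gamma.\tag{4}$$
Taking expectations in (4) then gives $P(M_\tau\mid\tau<\infty)\le r$.

*Stage 2: part (b).* Let $K=K_m=2/f(1/2)$ and $r=Kr_0$. We have $f(1)\ge1-(1-f(1/2))^2\ge\frac32f(1/2)$. Concavity therefore gives
$$Kf(z)\ge2\min(1,2z),\qquad Kf(r)\ge3r.\tag{5}$$
Let $p$ be the least $z\ge r$ with $V(z)\le1/2$, or $\infty$ if there is none. Take $\tau=\tau_p$ if $p\le1$, and $\tau=\sigma$ otherwise.

Given $mX=z$, PK2 implies $P(M_t\mid\mathcal F_t)\le f(z)$. It also allows the outcomes to be coupled below an i.i.d. sequence with failure probability $z/m$. So the release probability $\pi$ is at least $V(z)$, and $\Phi(z)\le(f(z)-r)\pi$. We check (4) with $c=K$.

- If $f(z)\le r$, then $\Phi(z)\le(f(z)-r)V(z)\le K\Gamma(z)$.
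- If $f(z)>r$ and $z<p$, then $V(z)>1/2$. So $\Phi(z)\le f(z)-r\le(Kf(z)-r)/2\le K\Gamma(z)$.
- If $z\ge p=r$, Lemma 1 and (5) give $\Phi(z)\le2rV(r)\le(Kf(r)-r)V(r)\le K\Gamma(z)$.
- If $z\ge p>r$, then $\Phi(z)\le\min(1,2p)-r$, by Lemma 1 and the trivial bound $1-r$. By (5), this is at most $(Kf(p)-r)/2$. Letting $y\uparrow p$ in the definition of $\Gamma$ bounds that by $K\Gamma(z)$.

*Stage 3: part (a).* Let $r=30r_0<1$. Now let $p$ be the least $z\ge2r_0$ with $V(z)\le1/2$, or $\infty$ if there is none. Given $mX=z$, each block fails with probability at most $z$. Note that $f(z)\ge0.95z$ for $z\le0.1$.

**Case 1: $p>0.1$.** Take $\tau=0$. With $y=\min(z,0.1)$ we have $V(y)>1/2$. So
$$\Phi(z)\le\min(z,1)-r\le14y-r\le30\,\Gamma(z).$$

In the other two cases $p\le0.1$, so $f(p)-r_0\ge0.45p$. Put $v=V(p)$ and $N=\lfloor n_0/m\rfloor$. Then
$$\tfrac12\ge v\ge(1-p)^{N+1}\ge1-(N+1)p,$$
so $N+1\ge1/(2p)$. We take $\tau=\min(\tau_p,\tau')$, where $\tau'$ is a second block lottery with independent coins. This minimum is again a lottery, and $\tau\le\sigma$.

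**Case 2: $2r_0<p\le0.1$.** Let $k=\min(N+1,\lfloor1/p\rfloor)$, so that $1/(2p)\le k\le1/p$. The lottery $\tau'$ picks one of the block boundaries $0,\ldots,k-1$ uniformly, and releases there if no failure has occurred.

A sequence with no failure in its first $k$ blocks contributes $-r$ to $\Phi$. Any other sequence contributes at most the sum of the two lotteries' risks, which is at most $2p+1/k\le4p$ by Lemma 1. These other sequences have probability at most $kz\le z/p$. Thus
$$\Phi(z)\le-r+(r+4p)\min(1,z/p).$$
Since $V>1/2$ on $[0,p)$, we have $\Gamma\ge\min\{f-r_0,(f-r_0)/2\}$ on $[0,p]$. The right side is concave, equals $-r_0$ at 0, and exceeds $p/5$ at $p$. Hence
$$30\,\Gamma(z)\ge-r+(r+6p)\min(1,z/p),$$
which proves (4).

**Case 3: $p=2r_0$.** Here $r=15p$, so $p<1/15$ and $N\ge7$. Consequently
$$\ln(1/v)\le(N+1)\,p/(1-p)\le1.25\,Np.$$
Consider the plan that allows $s=\lfloor1.5Np\rfloor$ failed blocks among the first $N$. If blocks fail independently with probability $8p$, it passes with probability at most
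$$5^s\,\mathbb E\,5^{-\mathrm{Bin}(N,8p)}\le e^{(1.5\ln5-6.4)Np}\le e^{-3.75Np}\le v^3.$$
Let $\tau'$ be the lottery of Lemma 1 for this plan at level $8p$, treating blocks as executions.

Fix the outcome sequence, and split the release event into $\{\tau_p\le\tau'\}$ and $\{\tau'<\tau_p\}$. On each part, condition on the other lottery's time and apply Lemma 1. This gives
$$\mathbb E[\mathbf 1_{M_\tau}-8p;\ \tau<\infty]\le\frac{pv}{1-v}+\frac{8pv^3}{1-v^3}\le4.3\,pv.$$
By Markov's inequality, the release probability given $mX=z$ is at least $1-Nz/(s+1)\ge1-2z/(3p)$. Therefore
$$\Phi(z)\le4.3\,pv-7p\,\big(1-2z/(3p)\big)_+.$$
For $z\ge p$, we have $9.6\,\Gamma(z)\ge9.6\times0.45\,pv\ge\Phi(z)$. For $z\le p$,
$$\Phi(z)\le-4.8(p-z)\le9.6\min(0.95z-p/2,\,0)\le9.6\,\Gamma(z).$$
So (4) holds with $c=9.6$.

*Stage 4: lower bounds.* Use the fault-free PK, and let $R=\sup_z f(z)V(z)$ be the largest i.i.d. risk. Then $r_0\le(1-\theta)R/\theta$. By Theorem 2, every lottery $\tau\le\sigma$ has worst-case posterior at least $(1-\theta)\beta_{1,0}$, computed for the block plan. Letting $\theta\to1$ shows that any valid constant is at least $\beta_{1,0}/R$.

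Take $m=1$ and $n_s=a+gs$. The plan passes when the walk $a+gS_t-t$ reaches 0. Its downward steps have size 1. So $V(x)=\zeta^a$, where $\zeta$ is the least root in $[0,1]$ of $\zeta=1-x+x\zeta^g$. Hence
$$R=\sup_{0<\zeta<1}\frac{\zeta^a(1-\zeta)}{1-\zeta^g}.\tag{6}$$
For $a=g$ this equals $1/g$, as used in Example 2.

For $g=3a$, substituting $\zeta=e^{-u/a}$ gives
$$aR\le\sup_{u>0}\frac{u}{e^u-e^{-2u}}\le\frac25.$$
To check the last inequality, note that $e^u-e^{-2u}-5u/2$ vanishes at 0 and initially increases. Its only local minimum on $u>0$ is at $\ln2$, where it equals $7/4-(5/2)\ln2>0$.

Corollary 1(iv) now gives $\beta_{1,0}/R\ge10a/(3(a+1))$, which tends to $10/3$. For general $m$, multiply the thresholds by $m$. This leaves the block plan unchanged and cannot increase $R$, since $m\bar\sigma\le\sigma$.

Finally, the plan requiring $m-1$ failure-free executions has $\beta_{1,0}=1$ for its block plan. It has $R=\sup_{0\le y\le1}y^{1-1/m}(1-y)$, which tends to $1/4$ as $m\to\infty$. ∎

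## Appendix C. Proof of Theorem 3

Put $g=m/\rho\ge m$. The proof has four stages.

*Stage 1: two inequalities.* We show that every stationary process with failure probability $x$ satisfies
$$P(W_n\in A,\ M_n)\le\min(mx,\rho),\qquad P(W_n\in A,\ M_n^c)\ge(1-gx)_+.\tag{7}$$
The method is the covering argument behind the maximal ergodic theorem and stationary ballot theorems (cf. Kallenberg, 1999).

Fix a sequence of length $L$. Say that a time $u\in[n,L-m]$ *passes* if the $n$ outcomes ending at $u$ lie in $A$. A passing time is *bad* if a failure follows within $m$ steps, and *good* otherwise.

Give a failure at $t$ the charge $c_t=t-u\le m$, where $u$ is the earliest bad time whose next failure is at $t$. If there is no such time, put $c_t=0$. The number of bad times is at most the total charge, which is at most $mS_L$.

For a charged $t$, the record at $u$ has some $j$ with $m(s_j+1)\le\rho(j+m)$. The interval $(u-j,t]$ has length $j+c_t$. Its charge is at most
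$$ms_j+c_t\le\rho(j+m)-m+c_t\le\rho(j+c_t).$$
Scanning from the right selects disjoint intervals of this kind that cover all charged times. So the total charge is also at most $\rho L$.

Next, let $w^*\in A$ attain $\rho$, so that $s_j(w^*)+1\ge(j+m)/g$ for all $j$. By regularity, any record with $s_j<(j+m)/g$ for all $j$ passes. If $u$ is not good, then either it does not pass or its mission contains a failure. In both cases, some interval $I$ ending at $u+m$ contains at least $|I|/g$ failures. Scanning from the right shows that at most $gS_L$ times are not good.

Take expectations, divide by $L$, and let $L\to\infty$. This proves (7). Averaging (7) over the prior gives the upper bound in the theorem.

*Stage 2: a worst-case prior.* Let execution $t$ fail exactly when time $t-m$ passes and executions $t-m+1,\ldots,t-1$ all succeed. This finite-state recursion has a periodic solution. A uniform random phase makes it stationary.

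No time is good. By regularity, a success after a passing time gives another passing time. So each failure is preceded by $m$ bad times of its own. The two probabilities in (7) are therefore $mx$ and 0, which forces $x=1/g$.

Now draw $X$ from $H$. Use this process with probability $\min(1,gX)$, and the failure-free process otherwise. This prior satisfies PK1 and attains the bound.

*Stage 3: comparison.* For i.i.d. executions with $x\le1/(2g)$, the second inequality in (7) gives
$$P(W_n\in A,\ M_n)\ge(1-gx)\big((1-x)^{-m}-1\big)\ge mx(1-gx).$$
Take the i.i.d. prior with *pfe* $\min(X',1/(2g))$, where $X'$ has law $H$. Given $X'$, its risk is at least $\rho\min(1,gX')/4$. Hence $r_0\ge\rho\kappa/4$, which gives the stated comparison.

*Stage 4: sharpness.* For an integer $g>m$, let $A$ consist of the records with $s_j<(j+m)/g$ for all $j$. This set is regular. The record with $s_j=\lceil(j+m)/g\rceil-1$ shows that $\rho\ge m/g$.

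The ballot theorem (Takács, 1967) concerns partial sums $Z_l$ of i.i.d. nonnegative integers. It states that $P(Z_l<l\text{ for }1\le l\le L)=\mathbb E(1-Z_L/L)_+$. Applying it to the variables $gT_t$, read backwards from $n+m$, gives
$$P(W_n\in A,\ M_n^c)=\mathbb E\Big(1-\frac{gS_{n+m}}{n+m}\Big)_+\longrightarrow(1-gx)_+$$
uniformly in $x$ as $n\to\infty$. By monotonicity, the pass probability tends to 0 uniformly over $x\ge1/g$. The largest i.i.d. risk $R$ thus tends to
$$\sup_{x\le1/g}(1-gx)\big((1-x)^{-m}-1\big).$$
This is $(1+o(1))\,m/(4g)$ as $g\to\infty$.

Under the fault-free PK we have $\kappa=1-\theta$ and $r_0\le(1-\theta)R/\theta$. Letting $\theta\to1$ shows that any valid constant is at least $\rho/R$, which approaches 4. ∎
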